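\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\MT}{\mathrm{M^T/G/1}}
\newcommand{\MG}{\mathrm{M/G/1}}
\newcommand{\icx}{\le_{\mathrm{icx}}}
\newcommand{\icv}{\le_{\mathrm{icv}}}
\newcommand{\lest}{\le_{\mathrm{st}}}

\begin{document}

\title{Comparison of Triggered Packet Streams: Convex Ordering of the Workload and Delay-Dependent Bounds}
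\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a triggered packet stream, each packet of a Poisson flow is followed by a second packet after a random delay. The resulting $\MT$ queue has a matrix-analytic solution for exponential delays, while the bounds available for other delays ignore the delay distribution. We determine how this distribution affects congestion. First, one delay yields a smaller workload than another in the increasing convex order, for all stable arrival rates and service times, if and only if it is larger in the increasing concave order. Hence a constant delay minimizes the workload among all delays with the same mean. The ordering persists under independent cross traffic. It also holds for the number of packets in exponential tandems and in multi-server queues with constant service times, and for the expected overflow of a finite buffer. It cannot be strengthened to the usual stochastic order. Second, the expected increase in any increasing convex workload cost, caused by inserting extra packets into the stationary queue, lies between the corresponding increases in two $\MG$ queues. This gives two-sided, delay-dependent waiting-time bounds for every delay distribution. For fixed delay and service-time distributions, the latter with finite variance, the bounds on the mean workload are asymptotically exact in both light and heavy traffic. The workload ordering and the cost comparison are proved for general Poisson cluster input with finite mean cluster size.
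\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} communication devices send their packets in causally linked groups. A sensor follows an alarm with a detailed report, and a low-latency radio follows a packet with a blind replica. The time between the two transmissions, called the \emph{triggering delay}, can often be chosen by the designer.

Rahnamania, Mandjes, and Ashtiani~\cite{RMA1} model such traffic by the $\MT$ queue. \emph{Primary} packets form a Poisson process, and each is followed by a \emph{secondary} packet after an independent delay $Y$. The model raises two basic questions. Which of two delay distributions causes less congestion? And how much congestion does a given distribution cause?

\subsection{Earlier Work and Analysis Challenges}

For exponential $Y$, the waiting times are computed in~\cite{RMA1} by a matrix-analytic method. For general $Y$ with finite mean, the same authors~\cite{RMA2} use coupling and level crossings to prove that the stationary workload $V$ satisfies
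\begin{equation}\label{eq:old}
V_\rL\lest V\lest V_\rU .
\end{equation}
Here $V_\rL$ is the workload when the two classes arrive as independent Poisson streams, and $V_\rU$ is the workload when each pair arrives as a batch. Neither bound involves $Y$, so \eqref{eq:old} does not distinguish between delay distributions. For the related Hawkes queue, Chen and Hong~\cite{CH} bound the workload by a batch $\MG$ workload plus an independent remainder.

For renewal input, it is classical that regular arrivals minimize waiting~\cite{Rogozin,Hajek}, and multimodularity extends this principle to many control problems~\cite{AGH}. These results concern the interarrival times of a stream. A triggering delay is not an interarrival time, since arbitrarily many packets can fall between the members of a pair. Comparisons for modulated Poisson input~\cite{AFRS,MR} rest on properties of a random intensity, which a one-to-one triggering mechanism does not supply.

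Two other results are closer in spirit. Huffer~\cite{Huffer} proves convex comparisons for the $\mathrm{M/G/\infty}$ queue and related shot noise. The Sudakov--Fernique inequality~\cite{Vitale} orders Gaussian suprema through the variances of their increments. The variance of the $\MT$ input over a window of length $t$ depends on $Y$ only through $\E(t-Y)^+$. This suggests our ordering condition, although the Gaussian inequality does not apply to this input.

\subsection{Contributions}
\begin{itemize}
\item \textit{Characterization of better delays}: A change of delays that reduces the mean waiting times of one isolated group of packets, for all service times, also reduces the workload in the increasing convex order at every load (Theorem~\ref{thm:order}). For pairs, this condition is the increasing concave order, so constant delays are optimal for a given mean. The theorem covers independent cross traffic, exponential tandems, multiple servers with constant service times, and, for pairs, finite-buffer overflow. For groups of fixed size with delays independent of the service times, the condition is also necessary. The conclusion fails for the usual stochastic order (Theorem~\ref{thm:sharp}).

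\item \textit{Delay-dependent bounds}: For any stable Poisson cluster input with finite mean cluster size, the response of the queue to extra packets lies between the responses of two $\MG$ queues (Theorem~\ref{thm:response}). This bounds every increasing convex cost of the waiting times from both sides. For the workload, these bounds lie inside those implied by~\eqref{eq:old}.

\item \textit{Explicit mean waiting times}: For the $\MT$ queue with finite service-time variances, the bounds on the means reduce to $\E\min(T,Y)$, where $T$ is an $\MG$ busy period. They come with an error guarantee valid for every $Y$ (Theorem~\ref{thm:mean}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:app} describes applications, and Section~\ref{sec:model} defines the model. Section~\ref{sec:order} proves the ordering results, and Section~\ref{sec:bounds} derives the bounds. Section~\ref{sec:num} evaluates them, and Section~\ref{sec:conc} concludes.

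\section{Applications in Communication}\label{sec:app}

The following design questions arise in the applications described in~\cite{RMA1}.

\subsection{Blind Repetition}
A replica may be sent after a fixed or a randomized offset. One might expect randomization to break up bursts at a shared gateway. Theorem~\ref{thm:order} shows that, for Poisson primaries and a given mean offset, it never lowers the expected backlog or overflow. This statement concerns queueing only, since collisions on a random-access channel are outside the model.

\subsection{Multi-Stage Updates and Split Inference}
When the delay is a sensing or computation time, it need not be close to exponential, and an update may have more than two stages. Link dimensioning then requires guarantees that use the measured delay distribution. Theorems~\ref{thm:response} and~\ref{thm:mean} provide them without tracking the pending packets.

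\section{System Model and Challenges}\label{sec:model}

\subsection{Arrival Process and Queue Dynamics}

A \emph{train} $c$ consists of $K\ge1$ packets with service times $x_1,\dots,x_K>0$ and offsets $0=\tau_1\le\dots\le\tau_K<\infty$. Its triggering delays are the gaps $\tau_{j+1}-\tau_j$. We write $C_j=x_1+\dots+x_j$ and $C_0=0$. A train launched at time $u$ contributes the input measure $c_u=\sum_j x_j\delta_{u+\tau_j}$.

Trains are i.i.d.\ and are launched at the points of a Poisson process of rate $\lambda$ on $\R$. We assume $\E K<\infty$. The joint law of $(K,x,\tau)$ is otherwise arbitrary, so subcritical linear Hawkes processes are included~\cite{HO}. The total input measure is $A$, and $\rho=\lambda\E C_K$.

The \emph{$\MT$ queue} is the case $K=2$ with $X_\rP=x_1$, $X_\rS=x_2$, and $Y=\tau_2$ independent. There we put $\rho_\rP=\lambda\E X_\rP$ and $\rho_\rS=\lambda\E X_\rS$.

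A unit-rate server works in order of arrival, with ties broken by the packet index. The workload and the cumulative idle time are
\[
V(t)=\sup_{s\le t}\big(A(s,t]-(t-s)\big),\qquad I(s,t)=\int_s^t\one\{V(r)=0\}\diff r .
\]
Whenever we use $V$, we assume $\rho<1$. The process is then finite, stationary, and ergodic, and $\Prob(V=0)=1-\rho$, where $V=V(0)$~\cite{BB}. The waiting time of packet $r$ of a typical train is $W_r$. For pairs we write $W_\rP$ and $W_\rS$.

A \emph{cost function} is a nonnegative, nondecreasing, convex function on $[0,\infty)$. We write $Q'\icx Q$ if $\E\varphi(Q')\le\E\varphi(Q)$ for every cost function $\varphi$, with infinite values allowed. We write $Y\icv Y'$ if $\E(a-Y')^+\le\E(a-Y)^+$ for all $a\ge0$; see~\cite{MS}.

\subsection{Reference Queues and the Response to Extra Packets}

The \emph{split queue} $\rL$ and the \emph{batch queue} $\rU$ are the stationary $\MG$ queues whose compound Poisson inputs have the jump measures
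\[
\nu_\rL=\lambda\,\E\sum_{r=1}^K\delta_{x_r},\qquad \nu_\rU=\lambda\,\E\,\delta_{C_K}.
\]
Both have load $\rho$. Their quantities carry a subscript $*\in\{\rL,\rU\}$.

Let $\eta$ be a deterministic input measure formed by finitely many extra packets at times $\le0$. Let $V^\eta$ be the workload under the input $A+\eta$. For a cost function $\chi$, define the \emph{response}
\[
D(\chi,\eta)=\E\big[\chi(V^\eta(0))-\chi(V(0))\big]\in[0,\infty].
\]
The predecessors of packet $r$ in its train, seen from its arrival epoch, form the measure $\eta_r=\sum_{j<r}x_j\delta_{\tau_j-\tau_r}$.

\begin{lemma}\label{lem:basic}
Let $\rho<1$.
\begin{enumerate}[label=(\roman*)]
\item If $\eta=\sum_{j=1}^n z_j\delta_{t_j}$ with $t_1\le\dots\le t_n\le0$, then
\begin{equation}\label{eq:extra}
V^\eta(0)-V(0)=\max_{j\le n}\big(z_j+\dots+z_n-I(t_j,0)\big)^+ .
\end{equation}
\item Given its train, $W_r$ is distributed as $V^{\eta_r}(0)$. For measurable $f\ge0$,
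\begin{equation}\label{eq:cross}
\E[f(V);V>0]=\lambda\,\E\sum_{r=1}^K\int_0^{x_r}f(W_r+z)\diff z .
\end{equation}
\item For every cost function $\varphi$,
\begin{equation}\label{eq:PK}
\E\varphi(V)=\E\varphi(V_\rL)+\frac{\lambda}{1-\rho}\,\E\sum_{r=1}^K\int_0^{x_r}D\big(\varphi(V_\rL+z+\cdot),\eta_r\big)\diff z ,
\end{equation}
where the last expectation is over a train and an independent copy of $V_\rL$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

For pairs, parts (i) and (ii) correspond to the coupling and level-crossing arguments of~\cite{RMA2}. Consider the $\MT$ queue with finite service-time variances, and put
\[
\Theta=\frac{\E\min\big(X_\rP,I(-Y,0)\big)}{1-\rho},
\]
with $X_\rP$ and $Y$ independent of the stream. The Pollaczek--Khinchine formula gives
\[
\E V_\rU=\frac{\lambda\E(X_\rP+X_\rS)^2}{2(1-\rho)}=\E V_\rL+\frac{\rho_\rS\,\E X_\rP}{1-\rho}.
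\]
Lemma~\ref{lem:basic} with $\varphi(v)=v$ therefore yields
\begin{equation}\label{eq:means}
\E W_\rP=\E V=\E V_\rU-\rho_\rS\Theta,\qquad \E W_\rS=\E V_\rU+\E X_\rP-(1-\rho_\rP)\Theta .
\end{equation}

These identities show the two difficulties. \emph{First}, a change in the law of $Y$ also changes the law of the process $I$, so no monotonicity can be read off. \emph{Second}, $D$ and $\Theta$ are transient quantities of the same non-Markovian queue that we wish to analyze. The next two sections address these difficulties in turn.

\section{Ordering of Triggering Delays}\label{sec:order}

\subsection{Backlog, Overflow, and the Ordering Theorem}

Let $Z$ be a c\`adl\`ag process on $(-\infty,0]$, independent of the stream, with $Z(0)=0$. Define the \emph{backlog}
\begin{equation}\label{eq:backlog}
Q=\sup_{s\le0}\big(A(s,0]+Z(s)\big)\in[0,\infty].
\end{equation}
This is the usual min-plus description of a server~\cite{LT}. It includes the following systems.
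\begin{itemize}
\item \emph{One link}: The choice $Z(s)=s$ gives $Q=V$. More generally, $Z(s)$ may be the cross traffic in $(s,0]$ minus the capacity offered in $(s,0]$. Neither needs to be stationary.
\item \emph{Exponential servers in tandem}: Take $x_j=1$, and let $N_1,\dots,N_n$ be the Poisson processes of potential services. The total number of packets is \eqref{eq:backlog} with $Z(s)=-\min\sum_iN_i(s_{i-1},s_i]$, where the minimum is over $s=s_0\le\dots\le s_n=0$.
\item \emph{$n$ parallel servers with constant service time $\beta$}: Take $x_j=1$. The number in the system satisfies $Q(t)=(Q(t-\beta)-n)^++A(t-\beta,t]$. Hence it is \eqref{eq:backlog} with $Z(s)=-n(\lceil -s/\beta\rceil-1)^+$.
\end{itemize}

We also consider an initially empty buffer of size $b>0$ with net input $X(t)=A(0,t]+\xi(t)$. Here $\xi$ is independent of the stream, c\`adl\`ag, of locally bounded variation, and $\xi(0)=0$. The content is the two-sided reflection $q=X+\kappa-\Lambda\in[0,b]$. The nondecreasing processes $\kappa$ and $\Lambda$ start at zero and increase only when $q=0$ and $q=b$, respectively. We call $\Lambda(H)$ the \emph{overflow} up to time $H$. For $\xi(t)=-t$, it is the work lost when only the excess above $b$ is discarded. For unit packets, integer $b$, and $-\xi$ a Poisson process, it counts the packets lost in the $\mathrm{M^T/M/1/}b$ queue.

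Finally, suppose that a train with service times $a_1,a_2,\dots$ visits an otherwise empty queue. Its $k$th packet then waits
\[
w_k(a;\tau)=\max_{1\le j\le k}\big(a_j+\dots+a_{k-1}-(\tau_k-\tau_j)\big).
\]

\begin{definition}[\emph{Better spaced} stream]
A stream $A'$ with offsets $\tau'$ is \emph{better spaced} than $A$ if both have the same $\lambda$ and the same law of $(K,x)$, and, for almost every $(K,x)$,
\begin{equation}\label{eq:cond}
\E[w_k(a;\tau')\mid K,x]\le\E[w_k(a;\tau)\mid K,x]\qquad\text{for all }k\le K,\ a\in[0,\infty)^{k-1}.
\end{equation}
\end{definition}

Since $w_2(a;\tau)=(a_1-\tau_2)^+$, condition~\eqref{eq:cond} for the $\MT$ queue is exactly $Y\icv Y'$.

\begin{theorem}\label{thm:order}
Let $A'$ be better spaced than $A$.
\begin{enumerate}[label=(\roman*)]
\item For every $Z$ as above, $Q'\icx Q$. In particular, $V'\icx V$.
\item If $K=2$, then $\E\Lambda'(H)\le\E\Lambda(H)$ for all $b$, $H$, and $\xi$ as above.
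\end{enumerate}
\end{theorem}

The proof occupies the next three subsections.

\subsection{Reduction to a Single Train}

Fix a window of length $H$. Let $\Psi$ be a finite, nonnegative, nondecreasing measurable functional of the input in this window. For a deterministic finite set of packets $\omega$, put
\[
G_\omega(c)=\int_\R\big[\Psi(\omega+c_u)-\Psi(\omega)\big]\diff u .
\]

\begin{lemma}\label{lem:replace}
Suppose that $A$ and $A'$ have the same $\lambda$ and $\E K$. If $\E G_\omega(c')\le\E G_\omega(c)$ for every $\omega$, then $\E\Psi(A')\le\E\Psi(A)$.
\end{lemma}
\begin{proof}
Call the restriction of $c_u$ to the window its trace. In either stream, the nonzero traces form a Poisson process of total intensity at most $\alpha=\lambda H\E K$. Add zero traces so that both total intensities equal $\alpha$. Each input in the window is then a sum of a Poisson($\alpha$) number of i.i.d.\ traces. One such trace $\theta$ satisfies
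\[
\E\Psi(\omega+\theta)=\Psi(\omega)+(\lambda/\alpha)\,\E G_\omega(c).
\]
Condition on the number of traces and replace them one at a time, taking for $\omega$ the sum of the others. No replacement increases the expectation.
\end{proof}

\subsection{Proof for the Backlog}

Condition on $Z$, fix a cost function $\varphi$, and take
\[
\Psi(\omega)=\varphi\Big(\sup_{-H\le s\le0}\big(Z(s)+\omega(s,0]\big)\Big).
\]
We fix $\omega$ and absorb it into $Z$. We will express $G_\omega(c)$ as a positive mixture of the waiting times $w_k$.

Put $m=\sup_{-H\le s\le0}Z(s)$. For $t\le0$, put $z(t)=\sup_{-H\le s<t}Z(s)$, with $\sup\emptyset=-\infty$. For $u\le-\tau_k$, the supremum after adding the first $k$ packets of $c_u$ is
\[
Q_k(u)=m\vee\max_{j\le k}\big(z(u+\tau_j)+C_k-C_{j-1}\big),
\]
and $Q_0=m$. Let $p_k(u)=\max_{j\le k}(z(u+\tau_j)+C_{k-1}-C_{j-1})$. Then $Q_k=m\vee(p_k+x_k)$. Since $z\le m$, also $Q_{k-1}=m\vee p_k$. Telescoping over the packets that arrive by time $0$ gives
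\[
G_\omega(c)=\sum_{k=1}^K\int_{-\infty}^{-\tau_k}\psi_k(p_k(u))\diff u,\qquad
\psi_k(p)=\varphi\big(m\vee(p+x_k)\big)-\varphi(m\vee p).
\]
The function $\psi_k$ is continuous and vanishes for $p\le m-x_k$. It is nondecreasing because $\varphi(m\vee\cdot)$ is convex. By Tonelli's theorem, the $k$th integral equals
\[
\int_\R\mathrm{Leb}\{u\le-\tau_k:\ p_k(u)>p\}\diff\psi_k(p).
\]

Fix $k$ and $p$. Since $z$ is nondecreasing, the set $\{t\le0: z(t)+C_{k-1}-C_{j-1}>p\}$ is empty or an interval ending at $0$. Let $\ell_j$ be its length, so that $H\ge\ell_1\ge\dots\ge\ell_k\ge0$. Write $u=-\tau_k-v$ with $v\ge0$. Apart from endpoints, $p_k(u)>p$ holds exactly when $v<\ell_j-(\tau_k-\tau_j)$ for some $j\le k$. The Lebesgue measure above is therefore
\[
\max_{j\le k}\big(\ell_j-(\tau_k-\tau_j)\big)=\ell_k+w_k(a;\tau),\qquad a_j=\ell_j-\ell_{j+1}\ge0 .
\]
Displaying the dependence on $k$ and $p$, we obtain
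\begin{equation}\label{eq:mixture}
G_\omega(c)=\sum_{k=1}^K\int_\R\Big[\ell_k^{(k,p)}+w_k\big(a^{(k,p)};\tau\big)\Big]\diff\psi_k(p).
\end{equation}
None of $\psi_k$, $\ell^{(k,p)}$, and $a^{(k,p)}$ depends on $\tau$. Conditioning on $(K,x)$ and using~\eqref{eq:cond} thus gives $\E G_\omega(c')\le\E G_\omega(c)$. Apply Lemma~\ref{lem:replace}, average over $Z$, and let $H\to\infty$. Monotone convergence proves Theorem~\ref{thm:order}(i). \qed

\subsection{Proof for the Overflow}

Regard $X$ as a signed measure. For a finite union $E$ of intervals, let $n(E)$ be its number of components. We use the known representation (cf.~\cite[Ch.~9]{LT})
\begin{equation}\label{eq:loss}
\Lambda(H)=\sup_{E\subset(0,H]}\big(X(E)-b\,n(E)\big).
\end{equation}
To verify it, note that the overflow during any interval $J$ is at least $X(J)-b$. Conversely, the visits of $q$ to $b$ in $(0,H]$ fall into finitely many groups, separated by visits to $0$. For each group, take the interval $J$ from the last preceding visit to $0$ to the last visit to $b$ in the group, using left limits when a last visit is not attained. On $J$, $\kappa$ is constant and $q$ rises by $b$, so the overflow is $X(J)-b$. These intervals carry all the overflow, which proves~\eqref{eq:loss}. Approximating intervals from inside shows that closed sets $E$ give the same supremum.

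Condition on $\xi$, take $\Psi=\Lambda(H)$, and fix $\omega$, $x_1$, and $x_2$. Let $X$ now be the net input formed by $\omega$ and $\xi$. With extra packets of sizes $x_1$ and $x_2$ at arbitrary real times $u$ and $v$, the overflow is
\[
\Lambda[u,v]=\sup_{E\subset(0,H]}\big(x_1\one_E(u)+x_2\one_E(v)+X(E)-b\,n(E)\big).
\]
We claim that
\begin{equation}\label{eq:monge}
\Lambda[u,v']+\Lambda[u',v]\le\Lambda[u,v]+\Lambda[u',v']\qquad(u\le u'\le v'\le v).
\end{equation}
Take closed candidates $E$ for $[u,v']$ and $F$ for $[u',v]$. There are two cases.
\begin{itemize}
\item Suppose that $\one_E(t)=\one_F(t)$ for some $t$ with $u'\le t\le v'$. Exchange the parts of $E$ and $F$ to the right of $t$. This preserves $X(E)+X(F)$ and $n(E)+n(F)$. It produces candidates for the two terms on the right of~\eqref{eq:monge} with the same total value.
\item Otherwise, $E$ and $F$ partition the interval from $u'$ to $v'$. By connectedness, one of them contains it and the other misses it. Use the former for $\Lambda[u',v']$, where it collects the maximal packet reward $x_1+x_2$. Use the latter for $\Lambda[u,v]$, where it keeps any reward it had.
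\end{itemize}
This proves~\eqref{eq:monge}.

Let $\Delta(u,v)=\Lambda[u,v]-\Lambda[u,\infty]-\Lambda[\infty,v]+\Lambda[\infty,\infty]$, where $\infty$ marks an absent packet. This function is bounded, vanishes unless $u,v\in(0,H]$, and also satisfies~\eqref{eq:monge}. Put $\gamma(y)=\int\Delta(u,u+y)\diff u$. Then $G_\omega(c)$ equals $\gamma(\tau_2)$ plus a term that does not depend on $\tau_2$.

Integrating~\eqref{eq:monge} over $u$, with $u'=u+\epsilon$, $v'=u'+y$, and $v=v'+\epsilon$, gives
\[
2\gamma(y+\epsilon)\le\gamma(y)+\gamma(y+2\epsilon)\qquad(y,\epsilon\ge0).
\]
Being bounded, $\gamma$ is convex on $[0,\infty)$. It vanishes for $y\ge H$. Hence it is a positive mixture of the functions $(a-y)^+$ and of $\one\{y=0\}=\lim_{a\downarrow0}(a-y)^+/a$. Condition~\eqref{eq:cond} and Lemma~\ref{lem:replace} now prove Theorem~\ref{thm:order}(ii). \qed

\subsection{Optimal Delays and Sharpness}

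\begin{corollary}\label{cor:det}
The conclusions of Theorem~\ref{thm:order} hold if $A'$ is obtained from $A$ by lengthening triggering delays, or by replacing the delays with their conditional means given $(K,x)$, assumed finite. In a stable $\MT$ queue, $Y\icv Y'$ implies $W_\rP'\icx W_\rP$. If the service times have finite variance, it also implies $\E W_\rS'\le\E W_\rS$. In particular, a constant delay then minimizes the mean waiting time of both classes among all delays with a given finite mean.
\end{corollary}
\begin{proof}
The function $w_k$ is nonincreasing and convex in the gaps, so the first assertion follows from monotonicity and Jensen's inequality. Next, $W_\rP$ is distributed as $V$. Finally, by~\eqref{eq:means}, $\E V'\le\E V$ implies $\Theta'\ge\Theta$, and hence $\E W_\rS'\le\E W_\rS$.
\end{proof}

For example, Erlang, uniform, and constant delays are larger in the order $\icv$ than the exponential delay with the same mean, while hyperexponential delays are smaller~\cite{MS}. The model solved in~\cite{RMA1} thus gives upper bounds on the mean waiting times in the first three cases and lower bounds in the last. Likewise, stretching the kernel of a Hawkes process in time, at a fixed branching ratio, reduces its workload in the order $\icx$.

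The next theorem shows that the hypothesis of Theorem~\ref{thm:order} cannot be weakened, and that its conclusion fails for the order used in~\eqref{eq:old}.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Fix $K$ and two laws of offsets $\tau$ and $\tau'$. Suppose that, for every deterministic vector of service times, $\E V'\le\E V$ for all sufficiently small $\lambda$. Then~\eqref{eq:cond} holds.
\item Let $X_\rP=X_\rS=1$, $Y=d$, and $Y'=d'$, where $1<d<d'<2$. For all sufficiently small $\lambda$, the relation $V'\lest V$ is false.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{Delay-Dependent Bounds}\label{sec:bounds}

\subsection{Comparison of Responses}

For $*\in\{\rL,\rU\}$, let $M_*(\varphi)$ be the right-hand side of~\eqref{eq:PK} with $D$ replaced by the $\MG$ response $D_*$:
\[
M_*(\varphi)=\E\varphi(V_\rL)+\frac{\lambda}{1-\rho}\,\E\sum_{r=1}^K\int_0^{x_r}D_*\big(\varphi(V_\rL+z+\cdot),\eta_r\big)\diff z .
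\]
This expression involves only a single train passing through a stationary $\MG$ queue.

\begin{theorem}\label{thm:response}
Let $\E K<\infty$ and $\rho<1$.
\begin{enumerate}[label=(\roman*)]
\item For every cost function $\chi$ and every finite set $\eta$ of extra packets,
\begin{equation}\label{eq:response}
D_\rL(\chi,\eta)\le D(\chi,\eta)\le D_\rU(\chi,\eta).
\end{equation}
\item For every cost function $\varphi$,
\begin{gather*}
\E\varphi(V_\rL)\le M_\rL(\varphi)\le\E\varphi(V)\le M_\rU(\varphi)\le\E\varphi(V_\rU),\\
M_\rL(\varphi)+D_\rL(\varphi,\eta_r)\le\E[\varphi(W_r)\mid c]\le M_\rU(\varphi)+D_\rU(\varphi,\eta_r).
\end{gather*}
\end{enumerate}
\end{theorem}

Bounds for system times follow by using $\varphi(\cdot+x_r)$. Note that $D$ is the expectation of a \emph{difference} of two costs, so~\eqref{eq:response} does not follow from an ordering of workloads.

\subsection{The Train That Opens the Busy Period}

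The proof rests on a two-sided version of the Pollaczek--Khinchine recursion. It applies jointly to the present workload and all future input, that is, to the path
\[
N(t)=V(0)+A(0,t],\qquad t\ge0 .
\]

\begin{lemma}\label{lem:ladder}
Let $g$ be a nonnegative measurable functional on paths, nondecreasing in the pointwise order. Then
\[
\int_0^\infty\E g(N+e)\,\nu_\rL(e,\infty)\diff e\ \le\ \E[g(N);V(0)>0]\ \le\ \int_0^\infty\E g(N+e)\,\nu_\rU(e,\infty)\diff e .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ladder}.
\end{proof}

The idea is to remove the train that opened the current busy period. What remains is a copy of the stationary system, and the unfinished work of the removed train is independent of it. This is related to the insensitivity of the first ladder height for stationary input~\cite{AS}, which is used for comparisons in~\cite{AFRS}.

Each reference queue is itself a stream with $K=1$. For it, Lemma~\ref{lem:ladder} is an equality with its own measure $\nu_*$.

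\subsection{Proof of Theorem~\ref{thm:response}}

\subsubsection{Workloads}
Taking $g(N)=\one\{N(0)>v\}$ with $v\ge0$ gives
\[
\Prob(V>v)\le\int_0^\infty\Prob(V>v-e)\,\nu_\rU(e,\infty)\diff e,
\]
with equality for $V_\rU$. The weight has total mass $\rho$. Hence $\epsilon=\sup_{v\in\R}(\Prob(V>v)-\Prob(V_\rU>v))$ satisfies $0\le\epsilon\le\rho\epsilon$, so $\epsilon=0$. The lower bound is proved in the same way. This recovers~\eqref{eq:old}, now for general trains.

\subsubsection{Induction on the Extra Packets}
Every cost function is a constant plus a positive mixture of the functions $(\cdot-a)^+$. Each of these is a uniform limit of continuously differentiable cost functions with derivative in $[0,1]$. We may therefore assume that $\chi$ is of this kind.

We prove~\eqref{eq:response} by induction on the number of extra packets at strictly negative times. If there are none, then $D=\E[\chi(V+|\eta|)-\chi(V)]$, where $|\eta|$ is the total mass. The integrand is nondecreasing in $V$, so~\eqref{eq:old} applies.

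Otherwise, let $\zeta$ be $\eta$ with one earliest packet removed. Let $-d$ be the earliest arrival time in $\zeta$, with $d=0$ if $\zeta$ is empty. Define
\[
h(x,y)=D(\chi,\,x\delta_{-y}+\zeta),\qquad x\ge0,\ y\ge d,
\]
and define $h_\rL$ and $h_\rU$ in the same way. At $x=0$ the first packet disappears. At $y=d$ it merges with the next packet or arrives at time $0$. The induction hypothesis therefore gives
\begin{equation}\label{eq:boundary}
h_\rL\le h\le h_\rU\qquad\text{on }\{x=0\}\cup\{y=d\}.
\end{equation}

\subsubsection{Differential Inequalities}
By~\eqref{eq:extra}, the workload at time $0$ with the extra input $x\delta_{-y}+\zeta$ is $\max(P,V^\zeta(0))$, where
\[
P=V(0)+x+|\zeta|-I(-y,0).
\]
Thus $h$ is $1$-Lipschitz in each variable. For each $y$, the tie $P=V^\zeta(0)$ has positive probability for at most countably many $x$. Consider any other point with $x>0$ and $y>d$. Almost surely, $I(-y,0)$ has derivative $\one\{V(-y)=0\}$ in $y$. Put $\Gamma=\chi'(P)\one\{P>V^\zeta(0)\}$. By dominated convergence, $h$ is differentiable at this point, with
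\begin{equation}\label{eq:derivs}
\partial_xh=\E\Gamma,\qquad \partial_yh=-\E[\Gamma;V(-y)=0],\qquad (\partial_x+\partial_y)h=\E[\Gamma;V(-y)>0].
\end{equation}

Now let $N(t)=V(-y)+A(-y,-y+t]$. Then
\[
P=N(y)+x+|\zeta|-y,\qquad I(-y,-y+t)=\sup_{0\le s\le t}(s-N(s))^+ .
\]
By~\eqref{eq:extra}, the event $P>V^\zeta(0)$ is the intersection of the following events:
\begin{itemize}
\item $I(-y,0)<x+|\zeta|$;
\item for each packet of $\zeta$, arriving at $t_j$, the idle time $I(-y,t_j)$ is less than $x$ plus the total size of its predecessors in $\zeta$.
\end{itemize}
Since $x>0$, each of these has the form $\sup_{0\le s\le t}(s-N(s)-x)<a$, where $t$ and $a$ do not depend on $x$. Consequently $\Gamma=g_y(N+x)$ for a nonnegative nondecreasing functional $g_y$ that does not depend on $x$.

Apply Lemma~\ref{lem:ladder} at time $-y$ to $g_y(\cdot+x)$. By~\eqref{eq:derivs}, $\E g_y(N+x+e)=\partial_xh(x+e,y)$ for almost every $e$. Integrating in $e$, we find that almost everywhere
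\begin{equation}\label{eq:pde}
J_\rL h\le(\partial_x+\partial_y)h\le J_\rU h,\qquad
J_*h(x,y)\coloneqq\int\big[h(x+z,y)-h(x,y)\big]\,\nu_*(\mathrm{d}z).
\end{equation}
For the reference queues, the same argument gives $(\partial_x+\partial_y)h_*=J_*h_*$.

By Fubini's theorem, these relations hold in integrated form along almost every line of direction $(1,1)$. The functions $h$, $h_*$, $J_*h$, and $J_*h_*$ are continuous, so the integrated relations hold along every such line.

\subsubsection{Comparison with the Reference Queues}\label{sss:compare}
Let $X_t$ start at $x$, decrease at unit rate, and jump upward according to a compound Poisson process with jump measure $\nu_\rU$. Let $\sigma\le y-d$ be the first time that $(X_t,y-t)$ reaches the boundary in~\eqref{eq:boundary}.

Between jumps, the change of $h(X_t,y-t)$ is at least $-\int J_\rU h\diff t$, by~\eqref{eq:pde}. By the compensation formula, the jumps up to time $\sigma$ have expected sum $\E\int_0^\sigma J_\rU h\diff t$, which is finite since $0\le J_\rU h\le\rho$. For $h_\rU$ the same computation holds with equality. Therefore
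\[
h(x,y)\le\E h(X_\sigma,y-\sigma)\le\E h_\rU(X_\sigma,y-\sigma)=h_\rU(x,y).
\]
Using $\nu_\rL$ and reversing the inequalities gives $h\ge h_\rL$. This completes the induction and proves part (i).

\subsubsection{Waiting Times}
Substituting~\eqref{eq:response} into~\eqref{eq:PK} gives $M_\rL\le\E\varphi(V)\le M_\rU$. Since $D_\rL\ge0$, we have $M_\rL\ge\E\varphi(V_\rL)$. By~\eqref{eq:extra}, $D_\rU(\chi,\eta_r)\le D_\rU(\chi,C_{r-1}\delta_0)$. Identity~\eqref{eq:PK} for the stream with all delays zero then shows that $M_\rU\le\E\varphi(V_\rU)$. Finally, Lemma~\ref{lem:basic}(ii) gives $\E[\varphi(W_r)\mid c]=\E\varphi(V)+D(\varphi,\eta_r)$. This proves part (ii). \qed

\subsection{Class-Specific Mean Waiting Times}

We return to the $\MT$ queue. Let $T_*$ be the time that reference queue $*$ needs to empty from the initial workload $X_\rP$. With $T_*$ independent of $Y$, define
\[
\Theta_*(Y)=\E\min(T_*,Y)=\int_0^\infty\Prob(T_*>t)\,\Prob(Y>t)\diff t .
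\]
The law of $T_*$ is classical~\cite{Kyp}. Its mean is $\bar T=\E X_\rP/(1-\rho)$. Writing $\widetilde B_\rP$ and $\widetilde B_\rS$ for the service-time transforms, we have $\E e^{-\theta T_*}=\widetilde B_\rP(s_*(\theta))$ for $\theta>0$. Here $s_\rL(\theta)$ and $s_\rU(\theta)$ are the positive roots of
\begin{equation}\label{eq:roots}
s-\lambda\big(2-\widetilde B_\rP(s)-\widetilde B_\rS(s)\big)=\theta\qquad\text{and}\qquad s-\lambda\big(1-\widetilde B_\rP(s)\widetilde B_\rS(s)\big)=\theta ,
\end{equation}
respectively.

\begin{theorem}\label{thm:mean}
Consider a stable $\MT$ queue with finite service-time variances and any delay $Y<\infty$, possibly of infinite mean. The mean waiting times are given by~\eqref{eq:means}, where
\begin{equation}\label{eq:theta}
\tfrac12\Theta_\rL(Y)\le\Theta_\rL(Y/2)\le\Theta_\rU(Y)\le\Theta\le\Theta_\rL(Y).
\end{equation}
The last two inequalities confine $\E V=\E W_\rP$ to an interval of relative width
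\begin{equation}\label{eq:width}
\frac{\rho_\rS\big(\Theta_\rL(Y)-\Theta_\rU(Y)\big)}{\E V}\le\min\left\{\rho,\ \frac12\,\E\min\Big(1,\frac{(1-\rho)Y}{\E X_\rP}\Big)\right\}.
\end{equation}
\end{theorem}
\begin{proof}
Take $\chi(v)=v$ and $\zeta=0$ in the preceding proof, so that $h(x,y)=\E(x-I(-y,0))^+$. Pathwise,
\[
\min\big(x,I(-y,0)\big)=\int_0^y\one\{V(-t)=0,\ I(-t,0)<x\}\diff t .
\]
In reference queue $*$, the event under the integral has probability $(1-\rho)\Prob(T_*(x)>t)$, where $T_*(x)$ is the time to empty from workload $x$. Hence
\[
h_*(x,y)=x-(1-\rho)\,\E\min(T_*(x),y).
\]
Theorem~\ref{thm:response}(i) now gives $\Theta_\rU(Y)\le\Theta\le\Theta_\rL(Y)$.

Next, put $\hat h(x,y)=2h_\rL(x/2,y/2)=\E(x-2I_\rL(-y/2,0))^+$. This function is convex in $x$, and it agrees with $h_\rU$ when $x=0$ or $y=0$. The equation for $h_\rL$ and convexity give, almost everywhere,
\[
(\partial_x+\partial_y)\hat h=\lambda\,\E\Big[\tfrac12\hat h(x+2X_\rP,y)+\tfrac12\hat h(x+2X_\rS,y)-\hat h(x,y)\Big]\ge J_\rU\hat h .
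\]
The argument of Section~\ref{sss:compare} yields $h_\rU(x,y)\le\hat h(x,y)$. Clearly $\hat h(x,y)\le h_\rL(x,y/2)$, so $\Theta_\rU(Y)\ge\Theta_\rL(Y/2)$. The first inequality in~\eqref{eq:theta} follows from $\min(T,Y/2)\ge\frac12\min(T,Y)$.

For~\eqref{eq:width}, note that
\[
\E V\ge\E V_\rL=\frac{\lambda(\E X_\rP^2+\E X_\rS^2)}{2(1-\rho)}\ge\rho_\rS\bar T .
\]
Since $T_*\ge X_\rP$, we have $\Theta_\rL-\Theta_\rU\le\E(T_\rL-X_\rP)=\rho\bar T$. By~\eqref{eq:theta} and Jensen's inequality, also $\Theta_\rL-\Theta_\rU\le\frac12\Theta_\rL\le\frac12\E\min(\bar T,Y)$.
\end{proof}

For fixed service and delay distributions, \eqref{eq:width} tends to zero both as $\rho\downarrow0$ and as $\rho\uparrow1$. By comparison, the interval given by~\eqref{eq:old} has relative width at least $2\E X_\rP\E X_\rS/\E(X_\rP+X_\rS)^2$ at every load.

\begin{remark}
Under the assumptions of Theorem~\ref{thm:mean}, let $\rho\uparrow1$ by increasing $\lambda$. The saving $\E V_\rU-\E V$ over batch transmission stays bounded if and only if $\E\sqrt Y<\infty$. Indeed, by~\eqref{eq:theta} the saving is within a factor of two of $\rho_\rS\Theta_\rL(Y)$. Under a thinning coupling, $T_\rL$ increases to the emptying time $T$ at load one. At that load, \eqref{eq:roots} shows that $1-\E e^{-\theta T}$ is asymptotic to a positive multiple of $\sqrt\theta$ as $\theta\downarrow0$. By Karamata's Tauberian theorem, $\E\min(T,y)$ is asymptotic to a positive multiple of $\sqrt y$.
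\end{remark}

\section{Numerical Results}\label{sec:num}

For an exponential delay of rate $\theta$,
\[
\Theta_*(Y)=F_*(\theta)\coloneqq\frac{1-\widetilde B_\rP(s_*(\theta))}{\theta},
\]
so each bound needs one root of~\eqref{eq:roots}. An Erlang-2 delay with phase rate $\theta$ gives $F_*(\theta)-\theta F_*'(\theta)$, and mixtures are handled by averaging.

Table~\ref{tab:num} lists the resulting bounds on the mean system times $\E S_\rP$ and $\E S_\rS$ for exponential service times of mean one. The hyperexponential delay has phase means $1$ and $100$, with probabilities $10/11$ and $1/11$.

\begin{table}[ht]
\centering
\caption{Bounds on mean system times, rounded outward}
\label{tab:num}
\begin{tabular}{clcccc}
\toprule
$\rho$ & Triggering delay & $\E S_\rP$ from \eqref{eq:old} & $\E S_\rP$ from Theorem~\ref{thm:mean} & $\E S_\rS$ from Theorem~\ref{thm:mean} & Values in \cite[Fig.~3]{RMA1}\\
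\midrule
0.4 & Exponential, mean 1 & $[1.666,\,2]$ & $[1.890,\,1.893]$ & $[2.560,\,2.571]$ & $1.89,\ 2.57$\\
0.8 & Exponential, mean 1 & $[5,\,7]$ & $[6.761,\,6.772]$ & $[7.642,\,7.658]$ & $6.77,\ 7.66$\\
0.8 & Erlang-2, mean 10 & $[5,\,7]$ & $[6.072,\,6.161]$ & $[6.609,\,6.742]$ & --\\
0.8 & Exponential, mean 10 & $[5,\,7]$ & $[6.149,\,6.227]$ & $[6.723,\,6.840]$ & --\\
0.8 & Hyperexponential, mean 10 & $[5,\,7]$ & $[6.633,\,6.651]$ & $[7.450,\,7.477]$ & --\\
\bottomrule
\end{tabular}
\end{table}

The first two rows are consistent with the matrix-analytic values of~\cite{RMA1}, which are rounded to two decimals. In these examples, every new interval has relative width below $2\%$. The last three rows share the same mean delay, and congestion increases with the variability of the delay, as Corollary~\ref{cor:det} requires.

\section{Conclusion}\label{sec:conc}

We characterized when one triggering delay produces a smaller workload than another for all loads and service times. For packet pairs the criterion is the increasing concave order, so a constant delay is optimal for a given mean. We also showed that a queue with Poisson cluster input responds to extra packets no less than its split queue and no more than its batch queue. This gives delay-dependent waiting-time bounds that require only $\MG$ computations.

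Several restrictions remain. The ordering of secondary waiting times is proved for the mean only, and the overflow result is proved for pairs. The multi-server result assumes constant service times, and the tandem result assumes exponential ones. Multi-server queues with random service times, and the age of information, are left open.

\appendices

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

(i) Let $X$ be the net input process, with $X(t)-X(s)=A(s,t]-(t-s)$, and let $\underline X(t)=\inf_{s\le t}X(s)$. Then $V=X-\underline X$. Since $X$ has no downward jumps, $\underline X$ is continuous and $\underline X(s)-\underline X(t)=I(s,t)$. In the supremum defining $V^\eta(0)$, classify $s$ by the first extra packet that arrives after it. This gives
\[
V^\eta(0)=V(0)\vee\max_{j\le n}\big(z_j+\dots+z_n+X(0)-\underline X(t_j)\big),
\]
which is~\eqref{eq:extra}. In other words, the extra work is served during the idle time of the original queue.

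(ii) By the Mecke formula~\cite[Thm.~4.1]{LP}, the other trains seen by a typical train form an independent copy of the stream. This identifies the law of $W_r$. The rate conservation law~\cite{BB}, applied to the bounded process $e^{-sV(t)}$, gives
\[
s\,\E[e^{-sV};V>0]=\lambda\,\E\sum_re^{-sW_r}(1-e^{-sx_r}).
\]
This is~\eqref{eq:cross} for $f(v)=e^{-sv}$. Uniqueness of Laplace transforms gives the general case.

(iii) Put $\beta(s)=\lambda\E\sum_r\int_0^{x_r}e^{-sz}\diff z$. Subtracting $\beta(s)\E e^{-sV}$ from both sides of~\eqref{eq:cross} yields
\[
(1-\beta(s))\,\E e^{-sV}=1-\rho+\lambda\,\E\sum_r\int_0^{x_r}\Big(e^{-s(V^{\eta_r}(0)+z)}-e^{-s(V(0)+z)}\Big)\diff z .
\]
Divide by $1-\beta(s)$, and use $\E e^{-sV_\rL}=(1-\rho)/(1-\beta(s))$. Both sides are now transforms of finite signed measures. Hence, for bounded measurable $\varphi$,
\[
\E\varphi(V)=\E\varphi(V_\rL)+\frac{\lambda}{1-\rho}\,\E\sum_r\int_0^{x_r}\big[\varphi(V_\rL+z+V^{\eta_r}(0))-\varphi(V_\rL+z+V(0))\big]\diff z,
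\]
with $V_\rL$, the train, and the stream independent. For a cost function $\varphi$, apply this to $\varphi(\cdot\wedge n)$. The bracket is nonnegative and nondecreasing in $n$, so monotone convergence gives~\eqref{eq:PK}. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

(i) For deterministic service times, \eqref{eq:extra} and~\eqref{eq:PK} give
\[
\frac{1-\rho}{\lambda}(\E V-\E V_\rL)=\sum_rx_r\,\E\max_{j\le r}\big(x_j+\dots+x_{r-1}-I(\tau_j-\tau_r,0)\big).
\]
As $\lambda\downarrow0$, we have $I(-t,0)\to t$ in probability, since $\E[t-I(-t,0)]=\rho t$. By bounded convergence, the right-hand side tends to $\sum_rx_r\E w_r(x;\tau)$. The two streams share the same split queue, so
\[
\sum_rx_r\E w_r(x;\tau')\le\sum_rx_r\E w_r(x;\tau)\qquad\text{for all }x\in(0,\infty)^K .
\]
Here $w_r$ depends only on $x_1,\dots,x_{r-1}$ and lies between $0$ and their sum. Let $x_{k+1},\dots,x_K\downarrow0$, divide by $x_k$, and let $x_k\to\infty$. This proves~\eqref{eq:cond} for positive $a$, and continuity covers the rest.

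(ii) By~\eqref{eq:cross}, for $0<v\le1$ we have $\Prob(0<V\le v)=\lambda\E(v-V)^++\lambda\E(v-W_\rS)^+$. Thus, for fixed $\lambda$ and $v\downarrow0$,
\begin{equation}\label{eq:smallv}
\Prob(V\le v)=1-\rho+\lambda v\big(1-\rho+\Prob(W_\rS=0)\big)+o(v).
\end{equation}

Represent $W_\rS$ as the workload at time $0$ with an extra unit packet at $-d$. If the stream has an arrival in $(-2,0]$, then two units of work arrive during a final interval of length less than two, so $W_\rS>0$. If it has none and $V(-2)\le1$, then
\[
W_\rS=\big((V(-2)-2+d)^++1-d\big)^+=0 .
\]
There is no arrival in $(-2,0]$ exactly when no train is launched in $(-2-d,0]$. Hence
\[
e^{-\lambda(2+d)}-\Prob(V>1)\le\Prob(W_\rS=0)\le e^{-\lambda(2+d)} .
\]
Since $\Prob(V>1)\le\rho$, this gives $\Prob(W_\rS>0)=O(\lambda)$. Then~\eqref{eq:cross} gives $\Prob(V>1)\le\lambda(\rho+\Prob(W_\rS>0))=O(\lambda^2)$. Consequently,
\[
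\Prob(W_\rS=0)=1-\lambda(2+d)+O(\lambda^2).
\]
For small $\lambda$, this probability is strictly smaller for $d'$ than for $d$. By~\eqref{eq:smallv}, $\Prob(V'>v)>\Prob(V>v)$ for small $v>0$. \qed

\section{Proof of Lemma~\ref{lem:ladder}}\label{app:ladder}

Almost surely, different trains have no common arrival epoch. On $\{V(0)>0\}$, exactly one train therefore contains the packet that opened the current busy period. Let $N^u$ denote the path $N$ for the augmented input $A+c_u$, where $c$ is an independent train. The Mecke formula gives
\begin{equation}\label{eq:mecke}
\E[g(N);V(0)>0]=\lambda\,\E\int_{\mathcal O}g(N^u)\diff u .
\end{equation}
Here $\mathcal O$ is the set of launch times $u$ for which the augmented queue is busy at time $0$, in a busy period opened by $c_u$.

Fix $A$ and $c$, and set $I(t,0)=0$ for $t>0$. Define
\[
f_j(u)=C_K-C_{j-1}-I(u+\tau_j,0)\quad(j\le K),\qquad f_{K+1}=0,\qquad R(u)=\max_{j\le K+1}f_j(u).
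\]
These functions are continuous and piecewise linear, with slopes $0$ and $1$. We have $R(u)=C_K$ for $u\ge0$. Since $I(t,0)\to\infty$ as $t\to-\infty$, we have $R(u)=0$ for all sufficiently negative $u$.

Discard the countably many $u$ at which one of these functions is not differentiable or some $u+\tau_j$ equals zero. At every remaining $u$, each maximizing $f_j$ has slope $R'(u)$, because $R-f_j$ has a minimum there.

Write $t_j=u+\tau_j$, and let $k$ be the number of negative $t_j$. Near $u$, the function $f_{k+1}$ equals the constant $C_K-C_k$ and dominates all later $f_j$. By~\eqref{eq:extra},
\begin{equation}\label{eq:R}
R(u)=\big[N^u(0)-N(0)\big]+(C_K-C_k).
\end{equation}
So $R(u)$ is the extra work present at time $0$ plus the work of the train that has yet to arrive.

We claim that $u\in\mathcal O$ if and only if $R'(u)=1$. Recall that the extra work is served during the idle time of the original queue. Packet $j\le k$ ends an idle interval of the augmented queue exactly when both of the following hold:
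\begin{itemize}
\item The original queue is idle around $t_j$. Equivalently, $f_j'(u)=1$.
\item Its predecessors are cleared strictly before $t_j$, that is, $I(t_i,t_j)>x_i+\dots+x_{j-1}$ for all $i<j$. Equivalently, $f_i(u)<f_j(u)$ for all $i<j$.
\end{itemize}
Given these conditions, the augmented queue has no idle time in $(t_j,0]$ exactly when
\[
I(t_j,t_i)\le x_j+\dots+x_{i-1}\quad(j<i\le k)\qquad\text{and}\qquad I(t_j,0)\le x_j+\dots+x_k .
\]
Equivalently, $f_i(u)\le f_j(u)$ for all $i>j$. Together, these conditions say that $j$ is the smallest maximizing index and that $f_j$ has slope $1$. In that case $f_{k+1}$, which has slope $0$, is not a maximizer, so $N^u(0)>0$ by~\eqref{eq:R}. This proves the claim.

It follows that $R$ maps Lebesgue measure on $\mathcal O$ to Lebesgue measure on $(0,C_K)$, whatever the realization of $A$. Moreover, \eqref{eq:R} gives, for all $t\ge0$,
\[
N(t)+R(u)-(C_K-C_k)\le N^u(t)\le N(t)+R(u).
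\]
If $C_K-C_r<R(u)<C_K-C_{r-1}$, then $r\le k$, because $R(u)\ge C_K-C_k$. In this range $N^u\ge N+e$, where $e=R(u)-(C_K-C_r)$ runs through $(0,x_r)$. Since $g$ is nondecreasing,
\[
\sum_{r=1}^K\int_0^{x_r}g(N+e)\diff e\le\int_{\mathcal O}g(N^u)\diff u\le\int_0^{C_K}g(N+e)\diff e .
\]
Substitute these bounds into~\eqref{eq:mecke}. The independence of $c$ and $N$ gives the lemma. \qed

\begin{thebibliography}{99}

\bibitem{RMA1} M. Rahnamania, M. Mandjes, and F. Ashtiani, ``Analysis of triggered packet streams: A matrix-analytic method for exponential triggering delays,'' arXiv:2609.02320, 2026.

\bibitem{RMA2} M. Rahnamania, M. Mandjes, and F. Ashtiani, ``Analysis of triggered packet streams: Stochastic bounds on system time under general triggering delays,'' arXiv:2610.40865, 2026.

\bibitem{CH} X. Chen and G. Hong, ``Steady-state analysis and online learning for queues with Hawkes arrivals,'' arXiv:2311.02577, 2023.

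\bibitem{Rogozin} B. A. Rogozin, ``Some extremal problems in the theory of mass service,'' \emph{Theory Probab. Appl.}, vol.~11, 1966.

\bibitem{Hajek} B. Hajek, ``The proof of a folk theorem on queuing delay with applications to routing in networks,'' \emph{J. ACM}, vol.~30, 1983.

\bibitem{AGH} E. Altman, B. Gaujal, and A. Hordijk, \emph{Discrete-Event Control of Stochastic Networks: Multimodularity and Regularity}. Springer, 2003.

\bibitem{AFRS} S. Asmussen, A. Frey, T. Rolski, and V. Schmidt, ``Does Markov-modulation increase the risk?'' \emph{ASTIN Bull.}, vol.~25, 1995.

\bibitem{MR} N. Miyoshi and T. Rolski, ``Ross-type conjectures on monotonicity of queues,'' \emph{Aust. N. Z. J. Stat.}, vol.~46, 2004.

\bibitem{Huffer} F. Huffer, ``Inequalities for the M/G/$\infty$ queue and related shot noise processes,'' Dept. of Statistics, Stanford Univ., Tech. Rep. 351, 1984.

\bibitem{Vitale} R. A. Vitale, ``Some comparisons for Gaussian processes,'' \emph{Proc. Amer. Math. Soc.}, vol.~128, 2000.

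\bibitem{HO} A. G. Hawkes and D. Oakes, ``A cluster process representation of a self-exciting process,'' \emph{J. Appl. Probab.}, vol.~11, 1974.

\bibitem{BB} F. Baccelli and P. Br\'emaud, \emph{Elements of Queueing Theory}, 2nd ed. Springer, 2003.

\bibitem{MS} A. M\"uller and D. Stoyan, \emph{Comparison Methods for Stochastic Models and Risks}. Wiley, 2002.

\bibitem{LT} J.-Y. Le Boudec and P. Thiran, \emph{Network Calculus}. Springer, 2001.

\bibitem{AS} S. Asmussen and V. Schmidt, ``Ladder height distributions with marks,'' \emph{Stochastic Process. Appl.}, vol.~58, 1995.

\bibitem{Kyp} A. E. Kyprianou, \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed. Springer, 2014.

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge Univ. Press, 2017.

\end{thebibliography}

\end{document}
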